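\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\res}{res}

\title[Secure State-Tracking with Scalar Messages]{Optimal Linear Compression and Finite-Time Decentralized Secure State-Tracking\\ with Scalar Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a network of nodes that must all track the state of an $n$-dimensional linear system while an adversary controls $s$ of their sensors. Mao and Tabuada showed that this is possible exactly for $2s$-sparse detectable systems, under a condition tying the unstable eigenvalues to the graph Laplacian. We remove that condition. On any known, fixed, strongly connected digraph of diameter $\Delta$, our algorithm broadcasts one real number per node per step. Without noise, it recovers the $r$ unstable coordinates exactly after fewer than $n+4\Delta+4r+6s$ steps, whatever the number of nodes. With noise, the error is bounded independently of the attack. For $r=n$, this settling time is optimal up to a constant factor among linear algorithms with scalar messages, in the worst case over graphs. The proof rests on an exact formula, valid for every $2s$-sparse detectable system, for the size of the smallest linear compression of the measurements that determines the unstable state. This size can reach $(2s+1)r$, whereas two adaptive passes never need more than $2r+3s$ numbers. For time-varying digraphs known to the decoders, we give a single linear code that is as fast as every nonadaptive linear code, at every node, using $O(1+\log r)$ times the bandwidth.
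\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the Decentralized Secure State-Tracking (DSST) problem, each of $p$ nodes measures part of the state of a linear system and talks only to its neighbors. Every node has to track the whole state, although $s$ of the sensors report arbitrary values.

If communication is free, the nodes can forward all measurements to each other and run a centralized decoder. This takes up to $pn$ numbers for one estimate. On links of limited capacity those numbers translate into delay, during which an unstable system amplifies every disturbance. In this paper we determine how many linear combinations of the measurements are needed, and how quickly the nodes can obtain them.

\subsection{Related Work}

With a central decoder, $s$ attacked sensors can be tolerated if and only if the system stays observable after any $2s$ sensors are removed \cite{FTD,ST,CWH}. For asymptotic tracking, detectability replaces observability \cite{NM}. If observability only survives the removal of $s$ sensors, the state is still confined to a finite list \cite{TOTA}. Decentralized estimators under sensor attacks were developed in \cite{AY,LKS,HRSJ}, and nodes that deviate from the algorithm were treated in \cite{MS}. Even without attacks, discrete-time designs trade message size and communication frequency against assumptions on the system and the graph; see \cite{ZYFC} for a recent account.

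The closest work is that of Mao and Tabuada \cite{MT}, to whom we owe the idea of tracking compressed measurements. They compress $n$ consecutive samples of $p$ scalar sensors by a matrix $D\otimes I_n$, with $D\in\R^{v\times p}$, and track the resulting $vn$ numbers by dynamic average consensus. Their main theorem states that, on a connected undirected graph, the DSST problem is solvable if and only if the system is $2s$-sparse detectable, provided that
\begin{equation}
\label{eqn:spectral}
\left|\mu-\lambda^2/\lambda_{\max}^2\right|<1
\end{equation}
for each unstable eigenvalue $\mu$ of the system and each nonzero Laplacian eigenvalue $\lambda$. This rules out $\mu=2$ and $\mu=-1$ on every graph. They also point out that $D$ should have as few rows as possible. We are not aware of an earlier formula for the smallest linear compression, or of matching bounds on the settling time.

Our tools come from elsewhere. The generic rank formula is that of Anderson and Clements \cite{AC}, which we derive from matroid intersection \cite{Edmonds}. Resolving a list of candidates by a short hash is a known device in interactive communication \cite{Orlitsky} and list decoding \cite{Guruswami}. Pipelined summation on trees is standard \cite{Peleg}, as is random linear network coding \cite{KM,Ho}. Our lower bounds are related to the Singleton bounds of network error correction \cite{YC,Dik,Kim}. There the adversary corrupts links of given capacity. Here the designer chooses how many dimensions each sensor may influence, and this is the choice that we optimize.

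\subsection{Our Approach and Contributions}

Let $r$ be the number of unstable modes, and let $\nu(S)$ be the dimension of the unstable subspace that becomes unobservable when the sensors in $S$ are removed. Our results are expressed through
\begin{equation}
\label{eqn:mq}
d_q=\max_{|S|>q}\left\lceil\frac{\nu(S)}{|S|-q}\right\rceil,\qquad m_q=r+q\,d_q.
\end{equation}
For every $2s$-sparse detectable system with $r,s\ge1$ we prove the following.
\begin{enumerate}
\item The smallest fixed linear compression that determines the unstable state has exactly $m_{2s}$ rows (Theorem~\ref{thm:size}). For scalar sensors, the smallest matrix $D$ of \cite{MT} has $2s+g$ rows, where $g$ is the largest geometric multiplicity of an unstable eigenvalue (Proposition~\ref{prop:D}).
\item If later linear combinations may depend on the values of earlier ones, then $m_s$ of them are necessary and $m_s+2s+1\le 2r+3s$ suffice (Theorem~\ref{thm:adaptive}).
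\item The solvability theorem of \cite{MT} holds without \eqref{eqn:spectral}, for vector sensors, on every known strongly connected digraph, with scalar messages and with settling time $O(\Delta+n+s)$ for the unstable state. On suitable graphs, linear algorithms with scalar messages need $\Omega(\Delta+r+s)$ steps, and nonadaptive ones can need $\Omega(\Delta+rs)$. This is our main result (Theorem~\ref{thm:main}).
\item On time-varying digraphs known to the decoders, one code matches the decoding time of all nonadaptive linear codes, at a logarithmic cost in bandwidth (Theorem~\ref{thm:universal}).
\end{enumerate}

Table~\ref{table:intro} gives a comparison. We count real numbers and not bits. Our decoder searches over subsets of sensors and is therefore combinatorial, as is the general decoder of \cite{MT}. We do not optimize the noise gain, which may be large.

\begin{table}[h]
\centering\small
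\begin{tabular}{|l||c|c|c|}
\hline
 & \cite{MT} & Forwarding all data & This paper\\ \hline
Spectrum & condition \eqref{eqn:spectral} & arbitrary & arbitrary\\ \hline
Graph & undirected & directed & directed\\ \hline
Numbers per message & $\ge(2s+g)n$ & $1$ & $1$\\ \hline
Numbers decoded from & $\ge(2s+g)n$ & up to $pn$ & $\le 2n+3s$\\ \hline
Settling time & asymptotic & $O(\Delta+pn)$ & $O(\Delta+n+s)$\\ \hline
\end{tabular}
\medskip
\caption{Solutions of the DSST problem on a fixed strongly connected graph, for scalar sensors and $r=n$.}
\label{table:intro}
\end{table}

\subsection{Paper Organization}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:formulation} states the problem. Section~\ref{sec:design} finds the optimal fixed compression and states the main theorem. Section~\ref{sec:reduc} reduces state reconstruction to two short sums over the network. Section~\ref{sec:solve} proves the main theorem and treats time-varying graphs. Section~\ref{sec:conclusion} lists open questions.

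\section{Preliminaries and Notations}
\label{sec:notation}

\subsection{Basic Notions}
We write $P=\{1,\dots,p\}$. Norms are Euclidean. An eigenvalue is unstable if its modulus is at least one. We often use that a nonzero polynomial in real variables is nonzero almost everywhere. In particular, a polynomial matrix that has rank at least $k$ at one point has rank at least $k$ almost everywhere.

\subsection{Matrix Related Notions}
The range of $F$ is $\mathcal R(F)$. If $F_1,\dots,F_p$ have the same number of rows and $S\subseteq P$, then $F_S$ is the matrix obtained by placing the $F_i$, $i\in S$, side by side. We set $\rank F_\emptyset=0$.

\begin{lemma}[cf.\ \cite{AC}]
\label{lem:generic}
Let $F_i\in\R^{m\times k_i}$ and $H_i\in\R^{r\times r}$ for $i\in P$. For almost all $B_i\in\R^{k_i\times r}$,
\[
\rank\sum_{i\in P}F_iB_iH_i\ \ge\ \min_{S\subseteq P}\Big(\rank F_S+r-\dim\bigcap_{i\notin S}\ker H_i\Big).
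\]
\end{lemma}

\begin{proof}
Define two linear matroids on the triples $(i,a,b)$. The first represents a triple by column $a$ of $F_i$, and the second by row $b$ of $H_i$. Let $\mathrm{rk}_1,\mathrm{rk}_2$ be their rank functions. By the matroid intersection theorem \cite{Edmonds}, there is a common independent set of size $k=\min_J(\mathrm{rk}_1(J)+\mathrm{rk}_2(J^c))$. Put $(B_i)_{ab}=1$ on this set and $0$ elsewhere. Then $\sum_iF_iB_iH_i$ has rank $k$, so its rank is at least $k$ almost everywhere.

Given $J$, let $S$ consist of the $i$ such that every column index $a$ occurs in some $(i,a,b)\in J$. For $i\notin S$ there is an $a$ with $(i,a,b)\in J^c$ for all $b$. Hence $\mathrm{rk}_1(J)\ge\rank F_S$ and $\mathrm{rk}_2(J^c)\ge r-\dim\bigcap_{i\notin S}\ker H_i$.
\end{proof}

\subsection{Graph Related Notions}
An edge $(i,j)$ of a digraph on $P$ lets $i$ send to $j$. The diameter $\Delta$ of a strongly connected digraph is the largest length of a shortest directed path. The shortest paths to node $1$ yield an in-tree, and the shortest paths from node $1$ yield an out-tree. Both are spanning and have height at most $\Delta$.

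\section{Problem Formulation and Key Idea}
\label{sec:formulation}

\subsection{System Model}
We consider
\begin{equation}
\label{eqn:sys}
x[t+1]=Ax[t]+w[t],\qquad y_i[t]=C_ix[t]+w_i[t]+e_i[t],\quad i\in P,
\end{equation}
where $x[t]\in\R^n$, the measurement $y_i[t]$ may be a vector, and $e_i$ is the attack on sensor $i$. The noises $w,w_i$ are zero unless we say otherwise. The matrix $C$ stacks the $C_i$.

Choose coordinates in which $A=\mathrm{diag}(A_+,A_-)$ and $x=(\xi,\zeta)$, where $A_+\in\R^{r\times r}$ has only unstable eigenvalues and $A_-$ has none. We assume $r\ge1$, since otherwise the zero estimate tracks the state.

Let $Y_i[t]$ stack $y_i[t],\dots,y_i[t+n-1]$, and let $\mathcal O_i$ stack $C_i,\dots,C_iA^{n-1}$. Let $H_i\in\R^{r\times r}$ be the orthogonal projection with kernel $\{\xi:\mathcal O_i(\xi,0)=0\}$. The space $\ker\mathcal O_i$ is $A$-invariant, and $A_+$ and $A_-$ share no eigenvalue, so $\mathcal O_i(\xi,\zeta)=0$ implies $H_i\xi=0$. Thus there is a matrix $\Pi_i=H_i\Pi_i$ with $\Pi_i\mathcal O_i(\xi,\zeta)=H_i\xi$. At time $t+n-1$, node $i$ can compute
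\begin{equation}
\label{eqn:Z}
Z_i[t]=\Pi_iY_i[t]=H_i\xi[t]+E_i[t]\in\mathcal R(H_i),
\end{equation}
where $E_i[t]=0$ if sensor $i$ is not attacked. The function in \eqref{eqn:mq} is
\[
\nu(S)=\dim\bigcap_{i\notin S}\ker H_i,\qquad S\subseteq P.
\]
It is nondecreasing and $\nu(P)=r$.

\begin{definition}[Sparse detectability \cite{NM}]
The pair $(A,C)$ is $q$-sparse detectable if it remains detectable after the removal of any $q$ or fewer sensors. Equivalently, $\nu(S)=0$ whenever $|S|\le q$.
\end{definition}

This property implies $p>q$ and $d_q\ge1$.

\subsection{Assumptions}

\begin{assumption}
\label{as:graph}
The network is a fixed, strongly connected digraph of diameter $\Delta$, known when the algorithm is designed. A message sent at step $t$ is available at time $t+1$, and the receiver knows its sender.
\end{assumption}

\begin{assumption}
\label{as:attack}
The signals $e_i$ vanish outside a fixed unknown set of at most $s$ sensors, where $s\ge1$. On that set they are arbitrary, and may depend on the state and on the algorithm.
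\end{assumption}

\begin{assumption}
\label{as:nodes}
Every node knows $A$, $C$, $s$ and its own index, and runs the prescribed algorithm even if its sensor is attacked.
\end{assumption}

We do not assume \eqref{eqn:spectral} or scalar measurements. Our algorithm uses the graph only through the two trees and a bound on their height. On the undirected graphs of \cite{MT}, the nodes can find these themselves by one breadth-first search lasting $O(\Delta)$ steps \cite{Peleg}.

\subsection{The Decentralized Secure State-Tracking Problem}

\begin{definition}[DSST problem \cite{MT}]
An algorithm solves the DSST problem if each node $i$ computes, from its own measurements and the messages it has received, an estimate with $\Vert\hat x_i[t]-x[t]\Vert\to0$ for every initial state and every admissible attack.
\end{definition}

Since $\zeta[t]\to0$ exponentially, it is enough to estimate $\xi[t]$ and output $\hat x_i=(\hat\xi_i,0)$. An unrestricted real message can encode any finite list of reals, so lower bounds on communication require a class of algorithms.

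\begin{definition}
A deterministic algorithm is linear if every number received by a node is a linear combination of measurement samples of the network, with coefficients determined by the time, the link, and what the receiver has previously measured and received. It is nonadaptive if the coefficients depend only on the time and the link. The estimates may be arbitrary functions of the local data.
\end{definition}

We identify silence with the number zero. The consensus iteration of \cite{MT} and the forwarding of all data are both linear and nonadaptive.

\subsection{Key Idea}

Suppose that each sensor contributes $d$ generic linear functions of $Z_i$. Then $q$ sensors can corrupt $qd$ dimensions, so $r+qd$ generic sums leave room for the state. The smallest $d$ that provides enough information is $d_q$, and a greedy argument shows that no other linear design does better.

Unique decoding needs $q=2s$. The denominator in \eqref{eqn:mq} can then equal one, which is why $m_{2s}$ can be of order $rs$. With $q=s$ we only obtain a finite list of candidates, but every denominator that matters is at least $s+1$, so $m_s<2r+s$. Once all nodes know the list, they can agree on one more scalar per sensor that tells its members apart. A further $2s+1$ sums then identify the state.

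\section{Design of the Compression and Solvability of DSST}
\label{sec:design}

\begin{definition}
A compression with $m$ rows is a family $M=(M_1,\dots,M_p)$ with $M_i=M_iH_i\in\R^{m\times r}$. Its value is $\sum_iM_iZ_i$. Writing $\bar M=\sum_iM_i$, we call $M$ $q$-resilient if, for every $K\subseteq P$ with $|K|\le q$,
\[
\bar M\xi\in\mathcal R(M_K)\ \Longrightarrow\ \xi=0.
\]
\end{definition}

Our lower bounds use only \emph{consistent scenarios}. In these, $x[0]=(\xi,0)$ and sensor $i$ reports $y_i[t]=C_iA^t(\xi+\varepsilon_i,0)$, where at most $s$ of the vectors $\varepsilon_i\in\R^r$ are nonzero. By the Cayley--Hamilton theorem, this signal depends only on $Z_i[0]=H_i(\xi+\varepsilon_i)$. On consistent scenarios, any $m$ linear combinations of measurement samples, taken at any times, therefore equal
\begin{equation}
\label{eqn:consistent}
\bar M\xi+\sum_iM_i\varepsilon_i
\end{equation}
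for some compression $M$ with $m$ rows. So nothing is lost by compressing the $Z_i$ instead of the raw samples.

\begin{lemma}
\label{lem:meaning}
If $M$ is $2s$-resilient, its value determines $\xi$ under every admissible attack. If it is not, two consistent scenarios with different $\xi$ give the same value.
\end{lemma}

\begin{proof}
If the attacked set is $K$, the value lies in $\bar M\xi+\mathcal R(M_K)$. By \eqref{eqn:consistent}, consistent scenarios attain every point of this set. The sets belonging to $(\xi,K)$ and $(\xi',K')$ meet if and only if $\bar M(\xi-\xi')\in\mathcal R(M_{K\cup K'})$. The unions $K\cup K'$ are exactly the sets of size at most $2s$.
\end{proof}

The next lemma expresses resilience through ranks.

\begin{lemma}
\label{lem:rank}
For matrices $F_1,\dots,F_p$ with the same number of rows, consider the condition
\begin{equation}
\label{eqn:rank}
\rank F_S-\rank F_K\ge\nu(S)\quad\text{for all }K\subseteq S\subseteq P\text{ with }|K|\le q.
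\end{equation}
\begin{enumerate}
\item[(a)] Every $q$-resilient compression satisfies \eqref{eqn:rank}.
\item[(b)] If $F$ satisfies \eqref{eqn:rank}, then $M_i=F_iB_iH_i$ is a $q$-resilient compression for almost all $B_1,\dots,B_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $\bar M$ maps $\bigcap_{i\notin S}\ker H_i$ into $\mathcal R(M_S)$. By resilience, the induced map into $\mathcal R(M_S)/\mathcal R(M_K)$ is injective.

(b) Fix $K$ with $|K|\le q$, and let $Q$ be a matrix with kernel $\mathcal R(F_K)$. For every $S$,
\[
\rank QF_S=\rank F_{S\cup K}-\rank F_K\ge\nu(S\cup K)\ge\nu(S).
\]
Lemma~\ref{lem:generic}, applied to the matrices $QF_i$, shows that $Q\bar M$ has rank $r$ for almost all $B$. Since $QM_K=0$, this gives the required implication for $K$. There are finitely many sets $K$.
\end{proof}

The following lemma is the source of our optimality statements. It finds $q$ sensors that each influence at least as many dimensions as any further sensor can add.

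\begin{lemma}
\label{lem:greedy}
Let $M$ be $q$-resilient with $q\ge1$, and let $\nu(S)>0$. Then $|S|>q$, and there are a set $K^*\subseteq S$ of size $q$ and an integer $1\le\rho\le r$ such that
\begin{align}
\rank M_J&\ge\rho|J| &&\text{for all }J\subseteq K^*,\label{eqn:g1}\\
\rank M_W+\rho\,|S\setminus(W\cup K^*)|&\ge\nu(S) &&\text{for all }W\subseteq S.\label{eqn:g2}
\end{align}
\end{lemma}

\begin{proof}
If $|S|\le q$, then Lemma~\ref{lem:rank}(a) with $K=S$ gives $\nu(S)=0$. Hence $|S|>q$.

The increment $\rank M_{J\cup\{i\}}-\rank M_J$ does not increase when $J$ grows. Starting from the empty set, add $q$ distinct elements of $S$, each time choosing one with the largest increment. Let $K^*$ be the resulting set and let $\rho\le r$ be the last increment. The chosen increments are nonincreasing, so all of them are at least $\rho$. Adding the elements of $J\subseteq K^*$ in the same order gives increments at least as large, which proves \eqref{eqn:g1}.

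By the last greedy choice, each $i\in S\setminus K^*$ has increment at most $\rho$ over $K^*$. With Lemma~\ref{lem:rank}(a) we obtain
\[
\nu(S)\le\rank M_S-\rank M_{K^*}\le\rank M_W+\rho\,|S\setminus(W\cup K^*)|.
\]
This is \eqref{eqn:g2}. Taking $W=\emptyset$ shows that $\rho\ge1$.
\end{proof}

\begin{theorem}
\label{thm:size}
Let $q\ge1$ and let $(A,C)$ be $q$-sparse detectable. The least number of rows of a $q$-resilient compression is $m_q$. In particular, for a $2s$-sparse detectable pair, the least number of fixed linear combinations of measurement samples that determine $\xi[0]$ under every admissible attack is $m_{2s}$.
\end{theorem}

\begin{proof}
Let $M$ be $q$-resilient and let $S$ attain the maximum in \eqref{eqn:mq}. Then $\nu(S)>0$, and we take $K^*$ and $\rho$ from Lemma~\ref{lem:greedy}. Inequality \eqref{eqn:g2} with $W=\emptyset$ gives $\rho(|S|-q)\ge\nu(S)$. Since $\rho$ is an integer, $\rho\ge d_q$. Lemma~\ref{lem:rank}(a) and \eqref{eqn:g1} now give
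\[
\rank M_P\ge\nu(P)+\rank M_{K^*}\ge r+qd_q.
\]

For the converse, split an $m_q\times pd_q$ Vandermonde matrix with distinct nodes into blocks $F_1,\dots,F_p$ of $d_q$ columns. Then $\rank F_S=\min\{m_q,d_q|S|\}$. If $|S|>q\ge|K|$, then
\[
\rank F_S-\rank F_K\ge\min\{r,\ d_q(|S|-q)\}\ge\nu(S).
\]
If $|S|\le q$, then $\nu(S)=0$. So \eqref{eqn:rank} holds and Lemma~\ref{lem:rank}(b) applies. The last claim follows from Lemma~\ref{lem:meaning} and \eqref{eqn:consistent}.
\end{proof}

For example, if each sensor alone makes the system detectable, then
\begin{equation}
\label{eqn:example}
m_q=r+q\left\lceil\frac{r}{p-q}\right\rceil .
\end{equation}
Here $m_{2s}=(2s+1)r$ for $p=2s+1$, and $m_{2s}=r+2s$ for $p\ge r+2s$.

\begin{remark}
Smooth nonlinear compression does not help if the decoder is Lipschitz. Let $\Phi$ map a finite record of measurements to $\R^m$, be differentiable at zero, and admit a Lipschitz decoder that returns $\xi[0]$. If $m<m_{2s}$, its derivative takes the same value on two consistent scenarios with $\xi\ne\xi'$. After scaling both scenarios by $\delta\to0$, the values of $\Phi$ differ by $o(\delta)$ while the states differ by $\delta\Vert\xi-\xi'\Vert$. This is a contradiction.
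\end{remark}

We can also find the best compression of the form $D\otimes I_n$. In \cite{MT}, the pair $(A,C)$ is called $2s$-sparse detectable with respect to $D$ if $(A,LDC)$ is detectable for every $L$ whose kernel is spanned by at most $2s$ columns of $D$.

\begin{proposition}
\label{prop:D}
Let the sensors be scalar, let $(A,C)$ be $2s$-sparse detectable, and let $g$ be the largest geometric multiplicity of an unstable eigenvalue. The least number of rows of a matrix $D$ with respect to which $(A,C)$ is $2s$-sparse detectable is $2s+g$.
\end{proposition}

\begin{proof}
By the Popov--Belevitch--Hautus test, the requirement is that $DCu$ lie outside the complex span of any $2s$ columns of $D$, for each unstable eigenvector $u$. This is impossible if $\rank D\le2s$. Otherwise choose $2s$ independent columns. An unstable eigenspace of dimension $g$ must be mapped injectively by $DC$ modulo their span, so $D$ has at least $2s+g$ rows.

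Conversely, let $X\subseteq\mathbb C^n$ be an unstable eigenspace, let $|K|=2s$, and let $\mathbb C^K$ be the space of vectors in $\mathbb C^p$ supported in $K$. By sparse detectability, $C$ is injective on $X$ and $CX\cap\mathbb C^K=\{0\}$. It suffices that $D$ be injective on $CX\oplus\mathbb C^K$, whose dimension is at most $2s+g$. For $D$ with $2s+g$ rows, this holds outside the zero set of a nonzero complex polynomial. Almost every real $D$ therefore works for all of the finitely many pairs $(X,K)$.
\end{proof}

We now state the main result. Its proof is completed in Section~\ref{sec:solve}.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:graph}--\ref{as:nodes}, the DSST problem is solvable if and only if $(A,C)$ is $2s$-sparse detectable. In that case, let
\[
T=n-1+4\Delta+2(m_s+2s+1)\ <\ n+4\Delta+4r+6s.
\]
\begin{enumerate}
\item[(a)] There is a linear algorithm in which each node broadcasts at most one real number per step and, without noise, $\hat\xi_i[t]=\xi[t]$ for all $i$ and all $t\ge T$.
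\item[(b)] There is a constant $c$, independent of the initial state and the attack, with the following property. If $t\ge T$ and all noises have norm at most $\eta$ during $[t-2T,t]$, then the same algorithm gives $\Vert\hat\xi_i[t]-\xi[t]\Vert\le c\eta$.
\item[(c)] Suppose that node $j$ has $C_j=0$ and a single in-neighbor, and that every path to $j$ from a node with $C_i\ne0$ has length at least $\ell\ge1$. If a linear algorithm with one number per link per step guarantees $\hat\xi_j[T']=\xi[T']$ without noise, then
\[
T'\ge\ell+m_s-1\ge\ell+r+s-1.
\]
If the algorithm is nonadaptive, then $T'\ge\ell+m_{2s}-1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take any network of diameter $\ell$ and attach a two-way path of $\ell$ nodes without sensors. This changes neither $m_s$ nor $m_{2s}$, and the new diameter is $\Delta\le2\ell$. Part (c) then gives $T'\ge\Delta/2+r+s-1$. Hence, for every $2s$-sparse detectable system with $r=n$, the time $T$ is optimal on these networks up to an absolute constant factor. With $2s+1$ sensors as in \eqref{eqn:example}, nonadaptive algorithms need at least $\Delta/2+(2s+1)r-1$ steps. Adaptation is therefore necessary for (a).
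\end{remark}

\section{Reduction to Two Network Sums}
\label{sec:reduc}

An \emph{adaptive compression of length $m$} produces numbers $z_1,\dots,z_m$, where $z_k$ is the value of a one-row compression chosen as a function of $z_1,\dots,z_{k-1}$. In this section we omit the time index.

\begin{theorem}
\label{thm:adaptive}
Let $(A,C)$ be $2s$-sparse detectable.
\begin{enumerate}
\item[(a)] An adaptive compression that determines $\xi$ under every admissible attack has length at least $m_s$.
\item[(b)] There are a fixed compression with $m_s$ rows, a compression with $2s+1$ rows chosen as a function of its value, a decoder, and a constant $c_0$ with the following property. If $\Vert Z_i-H_i\xi\Vert\le\eta$ for all but at most $s$ indices $i$, the decoder computes from the two values an estimate with $\Vert\hat\xi-\xi\Vert\le c_0\eta$.
\item[(c)] The total length in (b) satisfies $m_s+2s+1\le2r+3s$.
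\end{enumerate}
\end{theorem}

To choose the second compression in a way that tolerates noise, we use the following lemma.

\begin{lemma}
\label{lem:hash}
For all $k,N\ge1$ there are a finite set $\mathcal B\subset\R^k$ and a number $\gamma>0$ such that, for any $u_1,\dots,u_N\in\R^k$, some $b\in\mathcal B$ satisfies $|b^Tu_l|\ge\gamma\Vert u_l\Vert$ for all $l$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ consist of $Nk$ vectors, any $k$ of which are independent. Let $\gamma$ be the minimum of $\max_{b\in\mathcal B'}|b^Tu|$ over all $k$-element subsets $\mathcal B'\subseteq\mathcal B$ and all unit vectors $u$. By compactness, $\gamma>0$. The inequality for a given $u_l$ fails for at most $k-1$ elements of $\mathcal B$, and $N(k-1)<|\mathcal B|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
(a) Let $M$ collect the rows that are chosen when all $Z_i$ are zero. Suppose that $M$ is not $s$-resilient. Then \eqref{eqn:consistent} vanishes in some consistent scenario with $\xi\ne0$. By induction on $k$, this scenario leads to the same rows and to $z_k=0$ for all $k$, so it cannot be told apart from the zero scenario. Thus $M$ is $s$-resilient, and Theorem~\ref{thm:size} applies.

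(b) Let $\mathcal K$ be the family of $s$-element subsets of $P$. Fix $K^\circ\in\mathcal K$ such that $\Vert Z_i-H_i\xi\Vert\le\eta$ for $i\notin K^\circ$. The decoder does not know $K^\circ$. The constants below are maxima over finite sets and do not depend on the data.

\emph{First pass.} Let $M$ be an $s$-resilient compression with $m_s$ rows, and let $z=\sum_iM_iZ_i$. By resilience, for each $K\in\mathcal K$ there is a matrix $Q_K$ with $Q_K\bar M=I_r$ and $Q_KM_K=0$. Define the candidates $\xi_K=Q_Kz$. Then
\begin{equation}
\label{eqn:first}
\Vert\xi_{K^\circ}-\xi\Vert=\Big\Vert\sum_{i\notin K^\circ}Q_{K^\circ}M_i(Z_i-H_i\xi)\Big\Vert\le c_1\eta.
\end{equation}

\emph{Second pass.} Let $f_i=(1,i,\dots,i^{2s})^T\in\R^{2s+1}$. For $K,K'\in\mathcal K$, let $a_{KK'}\in\R^{2s+1}$ be the coefficient vector of the polynomial $\prod_{j\in K\cup K'}(X-j)$. Then $a_{KK'}^Tf_i=0$ if and only if $i\in K\cup K'$. Let $G_{KK'}\in\R^{pr\times r}$ stack the blocks $(a_{KK'}^Tf_i)H_i$, $i\in P$. Its kernel has dimension $\nu(K\cup K')=0$. Hence there is $\sigma>0$ with $\Vert G_{KK'}u\Vert\ge\sigma\Vert u\Vert$ for all $K,K'$ and $u$.

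Apply Lemma~\ref{lem:hash} with $k=pr$ and $N=|\mathcal K|^2$, and order $\mathcal B$ in advance. Let $b=(b_1,\dots,b_p)$, with $b_i\in\R^r$, be the first element of $\mathcal B$ such that
\begin{equation}
\label{eqn:separate}
|b^TG_{KK'}(\xi_K-\xi_{K'})|\ge\gamma\sigma\Vert\xi_K-\xi_{K'}\Vert\quad\text{for all }K,K'\in\mathcal K.
\end{equation}
It exists by the lemma and depends only on $z$. The second compression has blocks $f_ib_i^TH_i$ and value $z'=\sum_if_ib_i^TZ_i$.

\emph{Decoding.} For $K\in\mathcal K$, let $\res(K)$ be the distance from
\[
h_K=z'-\sum_if_ib_i^TH_i\xi_K=\sum_if_ib_i^T(Z_i-H_i\xi_K)
\]
to $\mathrm{span}\{f_i:i\in K\}$. The decoder returns $\hat\xi=\xi_{\hat K}$, where $\hat K$ is the first minimizer of $\res$.

For $i\notin K^\circ$, inequality \eqref{eqn:first} gives $\Vert Z_i-H_i\xi_{K^\circ}\Vert\le(1+c_1)\eta$. Since $\mathcal B$ is finite, it follows that $\res(\hat K)\le\res(K^\circ)\le c_2\eta$. The vector $a=a_{\hat KK^\circ}$ is orthogonal to $f_i$ for all $i\in\hat K\cup K^\circ$. So $|a^Th_{\hat K}|$ and $|a^Th_{K^\circ}|$ are both at most $\Vert a\Vert c_2\eta$. By \eqref{eqn:separate},
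\[
\gamma\sigma\Vert\xi_{\hat K}-\xi_{K^\circ}\Vert\le|b^TG_{\hat KK^\circ}(\xi_{\hat K}-\xi_{K^\circ})|=|a^T(h_{K^\circ}-h_{\hat K})|\le2\Vert a\Vert c_2\eta.
\]
Together with \eqref{eqn:first}, this proves (b).

(c) If $\nu(S)>0$, then $|S|\ge2s+1$. Hence $d_s\le\lceil r/(s+1)\rceil\le(r+s)/(s+1)$. It follows that $sd_s<r+s$, so $m_s\le2r+s-1$.
\end{proof}

The construction is deterministic once $M$ and $\mathcal B$ are fixed, and nothing has to be hidden from the adversary.

\section{Solving the DSST Problem}
\label{sec:solve}

\subsection{Computing the Compressed Measurements}

We recall the usual pipelining argument \cite{Peleg} in order to fix the timing.

\begin{lemma}
\label{lem:sum}
Let Assumption~\ref{as:graph} hold and let each node hold a vector in $\R^m$. All nodes can learn the sum of these vectors within $2(m+\Delta)$ steps, with each node broadcasting at most one number per step.
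\end{lemma}

\begin{proof}
Index the entries by $k=0,\dots,m-1$. At step $k+\Delta-h$, a node of depth $h\ge1$ in the in-tree sends its own $k$-th entry plus the $k$-th numbers of its children. Those were sent one step earlier. Node $1$ thus knows the sum at time $m+\Delta-1$. Next, a node of depth $h\le\Delta-1$ in the out-tree sends entry $k$ of the sum at step $m+\Delta-1+k+h$. The last entry reaches every node by time $2(m+\Delta-1)$.
\end{proof}

\subsection{Tracking the State}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} This is the standard argument. If $(A,C)$ is not $2s$-sparse detectable, there are disjoint sets $K,K'$ of size at most $s$ and a vector $\xi\ne0$ with $H_i\xi=0$ for $i\notin K\cup K'$. In one scenario, $x[0]=(\xi,0)$ and the sensors in $K$ report zero. In another, $x[0]=0$ and the sensors in $K'$ report $C_iA^t(\xi,0)$. All measurements agree, but $A_+^t\xi$ does not tend to zero. No algorithm tracks the state in both scenarios.

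\emph{Sufficiency and (a).} Let $\tau=4\Delta+2(m_s+2s+1)$, so that $T=n-1+\tau$. The stated bound on $T$ follows from Theorem~\ref{thm:adaptive}(c). Round $k=0,1,\dots$ starts at time $k\tau+n-1$ and proceeds as follows.
\begin{enumerate}
\item Node $i$ computes $Z_i=Z_i[k\tau]$ by \eqref{eqn:Z}.
\item The nodes compute $z=\sum_iM_iZ_i$ by Lemma~\ref{lem:sum}.
\item Every node derives the same vector $b$ from $z$ by \eqref{eqn:separate}.
\item The nodes compute $z'=\sum_if_ib_i^TZ_i$ by Lemma~\ref{lem:sum}.
\item Every node decodes $\hat\xi$ and outputs $\hat\xi_i[t]=A_+^{t-k\tau}\hat\xi$ for all times $t$ with $k\tau+T\le t<(k+1)\tau+T$.
\end{enumerate}
We allot $2(m_s+\Delta)$ steps to the first sum and $2(2s+1+\Delta)$ to the second. These add up to $\tau$, so the transmissions of different rounds do not overlap. Every message is a partial sum whose coefficients are fixed or depend only on $z$, which the receiver already knows. The algorithm is therefore linear. Theorem~\ref{thm:adaptive}(b) with $\eta=0$ gives $\hat\xi=\xi[k\tau]$. This proves (a), and $\hat x_i=(\hat\xi_i,0)$ solves the DSST problem.

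\emph{Proof of (b).} The round used at time $t$ satisfies $t-k\tau<2T$. For an unattacked sensor, $Z_i[k\tau]-H_i\xi[k\tau]$ is a fixed linear function of the noises in $[k\tau,k\tau+n-1]$. By Theorem~\ref{thm:adaptive}(b), $\Vert\hat\xi-\xi[k\tau]\Vert$ is at most a constant times $\eta$. The prediction lasts fewer than $2T$ steps. It multiplies this error by a bounded matrix and adds fewer than $2T$ process noise terms with bounded coefficients.

\emph{Proof of (c).} Run the algorithm with all measurements equal to zero. Through \eqref{eqn:consistent}, the coefficients of the numbers that reach $j$ at times $\ell,\dots,T'$ define a compression $M$ with $\max\{0,T'-\ell+1\}$ rows.

In every consistent scenario, the nodes with $C_i=0$ measure zero. By causality, node $j$ then receives only zeros before time $\ell$. Suppose that $M$ is not $s$-resilient, and choose a consistent scenario with $\xi\ne0$ in which \eqref{eqn:consistent} vanishes. By induction on time, the numbers that reach $j$ at times $\ell,\dots,T'$ have the same coefficients as in the zero run, and are zero. Node $j$ thus gives the same estimate in both runs, although $A_+^{T'}\xi\ne0$. So $M$ is $s$-resilient, and Theorem~\ref{thm:size} gives $T'-\ell+1\ge m_s\ge r+s$.

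If the algorithm is nonadaptive, the same $M$ describes what $j$ receives in all consistent scenarios. Since $A_+$ is invertible, Lemma~\ref{lem:meaning} shows that $M$ is $2s$-resilient. Hence $T'-\ell+1\ge m_{2s}$.
\end{proof}

\begin{remark}
Parts (a) and (b) only need that at most $s$ sensors are attacked within each window of $n$ consecutive samples. Their proof also makes no use of the instability of $A_+$. If $(A,C)$ remains observable after the removal of any $2s$ sensors, we may therefore take $\xi=x$ and $r=n$, and the whole state is recovered in finite time.
\end{remark}

\subsection{Time-Varying Networks}

We now drop Assumption~\ref{as:graph} and allow arbitrary edge sets $\mathcal E[0],\mathcal E[1],\dots$, still with unit delay. There may be no fixed tree and no way to arrange a second pass. We assume that there is no noise, and count time from the moment at which the nodes hold their vectors $Z_i$.

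A \emph{linear code of bandwidth $\beta$} sends $\beta$ numbers over each edge $(i,k)\in\mathcal E[t]$ at step $t$. Each of them is a linear function of $Z_i$ and of the numbers that $i$ has received, with coefficients that do not depend on the data. At time $t$, node $j$ knows $Z_j$ and everything it has received, and these form the value of a compression. The code \emph{serves} $(j,t)$ if this compression is $2s$-resilient. By Lemma~\ref{lem:meaning}, this means that $j$ can reconstruct $\xi$, given the coefficients and the past edge sets.

The right number of dimensions per sensor now depends on the graph and on the receiver, so we use all scales at once. The \emph{multiscale code} has one stream for each $d\in\Lambda=\{1,2,4,\dots,2^{\lceil\log_2r\rceil}\}$. In stream $d$, node $i$ forms $u_i^d=B_i^dZ_i\in\R^d$. Over each outgoing edge it sends $3\beta$ linear combinations of the entries of $u_i^d$ and of the numbers it has received in that stream, with absent edges delivering zeros. The entries of the $B_i^d$, and the coefficients for all times and all ordered pairs of nodes, are independent standard Gaussian variables. They are drawn once, without reference to the edge sets, and may be known to the adversary.

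\begin{theorem}
\label{thm:universal}
Let Assumptions~\ref{as:attack} and~\ref{as:nodes} hold and let $\beta\ge1$ be an integer. The multiscale code has bandwidth $3\beta(1+\lceil\log_2r\rceil)$. With probability one, the following holds for all sequences of edge sets, all nodes $j$ and all times $t$: if some linear code of bandwidth $\beta$ serves $(j,t)$, then so does the multiscale code.
\end{theorem}

\begin{proof}
There are countably many choices of $j$, $t$ and $\mathcal E[0],\dots,\mathcal E[t-1]$, so we may fix one. Let $M$ be the $2s$-resilient compression that some code of bandwidth $\beta$ delivers to $(j,t)$.

Form the time-expanded graph on the vertices $(i,l)$, $0\le l\le t$. It has arcs $(i,l)\to(i,l+1)$ of infinite capacity, and arcs $(i,l)\to(k,l+1)$ of capacity $\beta$ for $(i,k)\in\mathcal E[l]$. Let $\kappa(W)\in[0,\infty]$ be the least capacity of a cut separating $W\times\{0\}$ from $(j,t)$. Suppose that $Z_i=0$ for $i\notin W$. By induction on $l$, all data on the receiver's side of a finite cut are linear functions of the numbers crossing it. Therefore
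\begin{equation}
\label{eqn:cut}
\rank M_W\le\kappa(W).
\end{equation}

Write the data of $(j,t)$ in stream $d$, including $u_j^d$, as $\sum_iF_i^du_i^d$. The entries of $F_i^d$ are polynomials in the coding coefficients. Given $S\subseteq P$, triple all capacities and add a source with an arc of capacity $d$ to each $(i,0)$, $i\in S$. By the max-flow min-cut theorem, there is an integral flow to $(j,t)$ of value at least
\[
\varphi_d(S)=\min_{W\subseteq S}\big(3\kappa(W)+d\,|S\setminus W|\big).
\]
Split the flow into unit paths and forward a different entry of the $u_i^d$ along each path. This is one choice of coefficients for which $\rank F_S^d\ge\varphi_d(S)$. The inequality hence holds almost surely, for all $S$ and $d$.

Now let $\nu(S)>0$. Take $K^*$ and $\rho$ from Lemma~\ref{lem:greedy} with $q=2s$, and choose $d\in\Lambda$ with $\rho\le d<2\rho$. For every $W\subseteq S$, inequalities \eqref{eqn:cut}, \eqref{eqn:g2} and \eqref{eqn:g1} give
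\begin{align*}
3\kappa(W)+d\,|S\setminus W|
&\ge\big(\rank M_W+\rho\,|S\setminus(W\cup K^*)|\big)\\
&\qquad+2\rank M_{W\cap K^*}+d\,|K^*\setminus W|\\
&\ge\nu(S)+d\,|W\cap K^*|+d\,|K^*\setminus W|=\nu(S)+2sd.
\end{align*}
Thus $\rank F_S^d\ge\nu(S)+2sd$, while $\rank F_K^d\le2sd$ whenever $|K|\le2s$.

Let $F_i$ be the block diagonal matrix with blocks $F_i^{d'}$, $d'\in\Lambda$. For $K\subseteq S$ with $|K|\le2s$,
\[
\rank F_S-\rank F_K=\sum_{d'\in\Lambda}\big(\rank F_S^{d'}-\rank F_K^{d'}\big)\ge\nu(S),
\]
because all terms are nonnegative and the term $d'=d$ is at least $\nu(S)$. The inequality is trivial when $\nu(S)=0$. So $F$ satisfies \eqref{eqn:rank} with $q=2s$ almost surely. The matrices $B_i$ that stack the $B_i^d$ are Gaussian and independent of $F$. By Lemma~\ref{lem:rank}(b), the compression with blocks $F_iB_iH_i$ is almost surely $2s$-resilient, and node $j$ knows its value at time $t$.
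\end{proof}

\begin{remark}
Suppose that $(A,C)$ is $2s$-sparse detectable and that the edges present infinitely often form a strongly connected digraph. Forwarding all entries of the $Z_i$ then serves every node at some finite time. So does the multiscale code, and prediction with $A_+$ solves the DSST problem, provided that the decoders know the past edge sets.
\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}

We found the smallest linear compression that withstands $s$ sensor attacks, and showed that one adaptive step brings its size down to at most $2r+3s$. On a known strongly connected digraph, this solves the DSST problem for every $2s$-sparse detectable system, with scalar messages and with the unstable state recovered in $O(\Delta+n+s)$ steps.

Several questions remain. The optimal adaptive length is determined here only up to the additive term $2s+1$. We do not know whether the logarithmic factor in Theorem~\ref{thm:universal} is necessary. It would also be useful to find compressions of size $O(r+s)$ with a small noise gain, and to identify the systems for which they can be decoded in polynomial time.

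\end{document}
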